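\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\W}{\mathcal W}
\newcommand{\Wc}{\mathcal W_{\rm cont}}
\newcommand{\M}{\mathcal M}
\newcommand{\A}{\mathcal A}
\newcommand{\bM}{\mathbb M}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}

\title{A Short Proof of the Sharp Local Entropy Bounds\\ in the Wasserstein Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence rates in Fr\'echet regression are often derived from the covering
entropy of small balls in the response space. For the Wasserstein space over a
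compact interval, Im and Jeon recently found the order of this entropy at every
center with a nonzero absolutely continuous component. They deduced that the
local entropy integral at radius $\delta$ is of order $\delta^{-1/2}$. We give a
short proof of their theorem that uses no earlier entropy estimate. For the upper
bound, we encode a quantile function by two lists of integers and count the
lists. This replaces the multiscale argument behind the entropy bound for
monotone functions. For the lower bound, we place a Euclidean cube in the ball and
compare volumes. This replaces the construction of a separated set in a weighted
Hamming metric. The bounds for continuous distributions and the uniform bounds
follow from the same proof.
\end{abstract}

\section{Introduction}\label{sec:introduction}

In Fr\'echet regression \citep{PM2019}, the response lies in a metric space
$(\bM,d_\bM)$, and the estimation error is controlled through the size of small
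balls around the target. Write $B_\bM(y,\delta)$ for the open ball with center $y$
and radius $\delta$. For nonempty $S\subseteq\bM$, write $N(r,S,d_\bM)$ for the
least size of a cover of $S$ by open balls of radius $r$ centered in $S$. The
quantity that enters the convergence rates is the local entropy integral
\begin{equation}\label{eq:integral}
I_\bM(y,\delta):=\int_0^1\sqrt{1+\log N\bigl(\delta\eps,B_\bM(y,\delta),d_\bM\bigr)}\dd\eps .
\end{equation}
It is often assumed to stay bounded as $\delta\to0$, as it does in Euclidean
space.

When the responses are distributions on a compact interval, a standard choice of
$\bM$ is the quadratic Wasserstein space. There \citet{IJP2025} bounded
\eqref{eq:integral} by $O(\delta^{-\beta})$ for every $\beta>1/2$, and
\citet{PM2026} reached $\beta=1/2$. In the other direction, \citet{IJP2027} showed
that the integral grows at least like $\sqrt{\log(1/\delta)}$ when the center has
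a density lying between two positive constants. \citet[Theorem~2.1]{IJ2026} closed
the gap. At any center with a nonzero absolutely continuous component, they proved
that the logarithm in \eqref{eq:integral} is of order $1/(\delta\eps)$ for small
$\eps$, so that the integral is of order $\delta^{-1/2}$.

Their proof, the only one known to us, has two parts. The upper bound is taken from
the bracketing entropy bound for monotone functions; see
\citet[Theorem~2.7.5]{VW1996} and \citet[Theorem~1.1]{GW2007}. Gao and Wellner
prove that bound at accuracy $r$ by refining a partition through about $\log(1/r)$
levels, each with its own threshold, and then summing both the errors and the
entropies over the levels. For the lower bound, Im and Jeon replace the center by
a linear or a quadratic piece on each cell of a uniform grid. The cells carry
unequal masses, so the squared distances form a weighted Hamming metric. A large
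separated family is then extracted by truncating the weights, proving a
Hoeffding-type tail bound and choosing a maximal packing.

In this paper, we simplify both parts. For the upper bound, we show that a single
refinement is enough: cut each grid interval into as many pieces as the rounded
quantile function has unit steps there. The error estimate is then one line, and
the count is the square of a binomial coefficient. For the lower bound, we move the
center by small tent-shaped displacements on cells that have equal mass under its
truncated density. All coordinates then have the same weight, and no separated
family has to be selected. It suffices to compare the volumes of a cube and a
Euclidean ball.

Several ingredients are borrowed. The use of partitions adapted to the function
goes back to \citet{BS1967}, and the counting of monotone integer sequences also
appears in \citet{GW2007}. The upper bound itself is classical, although we have not
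seen the one-refinement proof elsewhere. Disjoint bumps and volume comparison are
standard tools for entropy lower bounds \citep{KT1959}, and \citet{K2012} measured
the size of Wasserstein spaces by embedding cubes in them. From \citet{IJ2026} we
keep the truncation of the density at $1$ and the use of about $1/(\delta\eps)$
local perturbations. The familiar Gaussian bound on the volume of a ball plays the
role of their tail bound.

Section~\ref{sec:full} contains the whole proof of the main theorem.
Sections~\ref{sec:continuous} and~\ref{sec:uniform} recover the remaining results
of \citet{IJ2026}, on continuous distributions and on uniform entropy integrals.

\section{Pointwise bounds on the Wasserstein space}\label{sec:full}

After an affine change of variable, the underlying interval is $[0,1]$. Let $\W$
consist of the distribution functions $F$ of probability measures $\mu_F$ on
$[0,1]$. The quantile function $q_F(t):=\inf\{x:F(x)\ge t\}$ is a nondecreasing map
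from $(0,1)$ to $[0,1]$ that carries Lebesgue measure to $\mu_F$. With
$\|\cdot\|_2$ the norm of $L^2(0,1)$, the Wasserstein distance is
\[
d_2(F,G):=\|q_F-q_G\|_2 .
\]
Let $g_F$ be the density of the absolutely continuous component of $\mu_F$, and set
\[
a_F:=\int_0^1\min\{g_F(x),1\}\dd x\in[0,1],
\qquad
\eps_F:=\frac{a_F^{3/2}}{60}.
\]
That component is nonzero exactly when $a_F>0$. The following is therefore
Theorem~2.1 of \citet{IJ2026}, with specific values for its constants.

\begin{theorem}\label{thm:full}
For every $F\in\W$,
\begin{equation}\label{eq:upper}
\log N(\delta\eps,B_\W(F,\delta),d_2)\le\frac{6}{\delta\eps},
\quad 0<\delta,\eps\le1 .
\end{equation}
If $a_F>0$, then
\begin{equation}\label{eq:lower}
\log N(\delta\eps,B_\W(F,\delta),d_2)\ge\frac{\eps_F}{2\delta\eps},
\quad 0<\delta\le1,\quad 0<\eps\le\eps_F,
\end{equation}
and
\begin{equation}\label{eq:rate}
\sqrt2\,\eps_F\,\delta^{-1/2}\le I_\W(F,\delta)\le6\,\delta^{-1/2},
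\quad 0<\delta\le1 .
\end{equation}
\end{theorem}

\begin{proof}
Write $r:=\delta\eps$.

\medskip\noindent\emph{Upper bound.}
Let $m:=\lceil2/r\rceil$. For $G\in\W$, put $f_G:=\lfloor mq_G\rfloor$ on $(0,1)$,
$f_G(0):=0$ and $f_G(1):=m$. This function is nondecreasing and integer-valued.
Its increment over $[s,t]$ means $f_G(t)-f_G(s)$.

Cut $[0,1]$ into $m$ equal intervals, and let $k_1,\ldots,k_m$ be the increments of
$f_G$ over them. These sum to $m$. Now cut the $i$th interval into $k_i$ equal
pieces, discarding it if $k_i=0$. This produces $m$ pieces $J_1,\ldots,J_m$, listed
from left to right. The increments $n_1,\ldots,n_m$ of $f_G$ over the pieces again
sum to $m$. A piece $J_j$ of the $i$th interval has length $|J_j|=1/(mk_i)$ and
increment $n_j\le k_i$, so
\begin{equation}\label{eq:piece}
n_j|J_j|\le1/m .
\end{equation}
Call the pair of lists $(k,n)$ the code of $G$.

Suppose that $G$ and $G'$ have the same code. Then they have the same pieces, and
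$f_G=f_{G'}$ at the endpoints of all intervals and pieces, since these values are
partial sums of $k$ or $n$. By monotonicity, $f_G=f_{G'}$ on the discarded
intervals, and $|f_G-f_{G'}|\le n_j$ on $J_j$. Hence \eqref{eq:piece} gives
\[
\|f_G-f_{G'}\|_2^2\le\sum_{j=1}^m n_j^2|J_j|\le\frac1m\sum_{j=1}^m n_j=1 .
\]
The rounding errors $mq_G-f_G$ and $mq_{G'}-f_{G'}$ take values in $[0,1)$, so their
difference has norm less than $1$. Thus $d_2(G,G')<2/m\le r$.

There are $\binom{2m-1}{m}\le4^{m-1}$ lists of $m$ nonnegative integers with sum
$m$, and hence at most $16^{m-1}$ codes. Given a nonempty $S\subseteq\W$, take as
centers one member of $S$ for each code that occurs in $S$. Since $m-1<2/r$, we
obtain
\begin{equation}\label{eq:subset}
\log N(r,S,d_2)\le(m-1)\log16\le6/r .
\end{equation}
The case $S=B_\W(F,\delta)$ is \eqref{eq:upper}.

\medskip\noindent\emph{Lower bound.}
Now let $a:=a_F$, $m:=\lceil\eps_F/r\rceil$ and $w:=a/m$. Since
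$\eps_F/r\ge1/\delta\ge1$, we have
\begin{equation}\label{eq:choice}
w\le\delta,\qquad mr\le2\eps_F=a^{3/2}/30 .
\end{equation}
Put $h:=\min\{g_F,1\}$ and $H(x):=\int_0^xh(y)\dd y$, so that $H$ is a
$1$-Lipschitz map from $[0,1]$ onto $[0,a]$. For $\theta\in(-1,1)^m$, define a row
of $m$ tents on $[0,a]$ by
\[
s_\theta(u):=\theta_j\operatorname{dist}(u,w\mathbb Z),
\quad (j-1)w\le u\le jw,\quad 1\le j\le m,
\]
and set
\[
T_\theta(x):=x+s_\theta(H(x)),\quad 0\le x\le1 .
\]
The displacement $s_\theta\circ H$ vanishes at both endpoints and has Lipschitz
constant at most $\max_j|\theta_j|<1$. So $T_\theta$ is an increasing bi-Lipschitz
bijection of $[0,1]$. Let $F_\theta\in\W$ equal $F\circ T_\theta^{-1}$ on $[0,1]$.
Its quantile function is $T_\theta\circ q_F$, and $|s_\theta|\le w/2<\delta$, so
$F_\theta\in B_\W(F,\delta)$.

Because $\mu_F$ dominates $h(x)\dd x$, the substitution $u=H(x)$ gives
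\begin{equation}\label{eq:cube}
d_2^2(F_\theta,F_\varphi)
=\int(s_\theta\circ H-s_\varphi\circ H)^2\dd\mu_F
\ge\int_0^a(s_\theta-s_\varphi)^2\dd u
=\frac{w^3}{12}\,|\theta-\varphi|^2,
\end{equation}
where $|\cdot|$ is the Euclidean norm. The substitution is valid since $H$ is
absolutely continuous and $(s_\theta-s_\varphi)^2$ is continuous.

Cover $B_\W(F,\delta)$ by $N$ balls of radius $r$. If $F_\theta$ and $F_\varphi$ lie
in the same ball, then $d_2(F_\theta,F_\varphi)<2r$, and \eqref{eq:cube} and
\eqref{eq:choice} yield
\[
|\theta-\varphi|^2<\frac{48r^2}{w^3}=\frac{48(mr)^2}{a^3}\,m\le\frac{4m}{75}=:R^2 .
\]
So the cube $(-1,1)^m$ is covered by at most $N$ Euclidean balls of radius $R$. The
cube has volume $2^m$, and each ball has volume at most
$\int_{\R^m}e^{\pi(R^2-|z|^2)}\dd z=e^{\pi R^2}$. Therefore
\[
\log N\ge\Bigl(\log2-\frac{4\pi}{75}\Bigr)m\ge\frac m2\ge\frac{\eps_F}{2r},
\]
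which is \eqref{eq:lower}.

\medskip\noindent\emph{Entropy integral.}
Inserting the two bounds in \eqref{eq:integral}, we get
\[
\frac{\sqrt2\,\eps_F}{\sqrt\delta}
=\int_0^{\eps_F}\sqrt{\frac{\eps_F}{2\delta\eps}}\dd\eps
\le I_\W(F,\delta)
\le1+\int_0^1\sqrt{\frac6{\delta\eps}}\dd\eps
\le\frac{1+2\sqrt6}{\sqrt\delta}.
\]
As $1+2\sqrt6<6$, this proves \eqref{eq:rate}.
\end{proof}

\section{Strictly increasing absolutely continuous distributions}\label{sec:continuous}

Let $\Wc$ be the set of $F\in\W$ that vanish at $0$ and are strictly increasing and
absolutely continuous on $[0,1]$. Every such $F$ has $a_F>0$. The maps $T_\theta$
preserve this class, which gives Theorem~3.1 of \citet{IJ2026}.

\begin{theorem}\label{thm:continuous}
For every $F\in\Wc$, the bounds \eqref{eq:upper}, \eqref{eq:lower} and
\eqref{eq:rate} hold with $\Wc$ in place of $\W$.
\end{theorem}

\begin{proof}
The upper bound is \eqref{eq:subset} with $S=B_{\Wc}(F,\delta)$. The map
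$T_\theta^{-1}$ fixes $0$ and is strictly increasing and Lipschitz. Hence
$F_\theta=F\circ T_\theta^{-1}$ lies in $\Wc$, and the rest of the proof of
Theorem~\ref{thm:full} applies unchanged.
\end{proof}

\section{Uniform bounds}\label{sec:uniform}

Let $\M$ be $\W$ or $\Wc$, and let $\A\subseteq\M$ be a nonempty set of centers. The
supremum over $\A$ can be placed outside or inside the integral:
\begin{align*}
I_\M^{\rm out}(\A,\delta)&:=\sup_{F\in\A}I_\M(F,\delta),\\
I_\M^{\rm in}(\A,\delta)&:=\int_0^1\sup_{F\in\A}
\sqrt{1+\log N(\delta\eps,B_\M(F,\delta),d_2)}\dd\eps .
\end{align*}
The next result contains Theorem~4.1 of \citet{IJ2026}, whose bound for bounded
densities has $1920$ in place of $1800$.

\begin{theorem}\label{thm:uniform}
For every $F\in\A$ and $0<\delta\le1$,
\begin{equation}\label{eq:uniform}
\sqrt2\,\eps_F\,\delta^{-1/2}\le I_\M^{\rm out}(\A,\delta)
\le I_\M^{\rm in}(\A,\delta)\le6\,\delta^{-1/2}.
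\end{equation}
If $\mu_F$ has a density bounded by $K\ge1$, then also
$I_\M^{\rm out}(\A,\delta)\ge(1800K\delta)^{-1/2}$.
\end{theorem}

\begin{proof}
The first inequality in \eqref{eq:uniform} is trivial if $a_F=0$, and otherwise
follows from Theorems~\ref{thm:full} and~\ref{thm:continuous}. The second is
immediate. The third follows by integrating as before, since the bound
\eqref{eq:subset} does not depend on the center.

For the last claim we may assume $K\delta\le1$, because $I_\M(F,\delta)\ge1$. The
dilation $x\mapsto Kx$ multiplies Wasserstein distances by $K$. It turns $F$ into a
distribution on $[0,K]$ with density at most $1$, whose entropy integral at radius
$K\delta$ equals $I_\M(F,\delta)$. The proof of the lower bound does not use the
length of the interval, so it applies on $[0,K]$ with $a=1$. This gives
$I_\M(F,\delta)\ge(\sqrt2/60)(K\delta)^{-1/2}=(1800K\delta)^{-1/2}$.
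\end{proof}

When $\A$ is a ball, the lower constant can be made independent of its center, as
in Corollary~4.2 of \citet{IJ2026}.

\begin{corollary}\label{cor:ball}
Let $\A=B_\M(F,\rho)$ with $F\in\M$ and $\rho>0$, and put $\lambda:=\min\{\rho,1\}$.
Then
\[
\sqrt{\lambda/1800}\;\delta^{-1/2}\le I_\M^{\rm out}(\A,\delta)
\le I_\M^{\rm in}(\A,\delta)\le6\,\delta^{-1/2},\quad 0<\delta\le1 .
\]
\end{corollary}

\begin{proof}
Define $G\in\W$ by $q_G(t):=(1-\lambda)q_F(t)+\lambda t$. Then
$d_2(F,G)<\lambda\le\rho$. Since $q_G(t)-q_G(s)\ge\lambda(t-s)$ for $s<t$, the
measure $\mu_G$ has a density bounded by $1/\lambda$. If $F\in\Wc$, then $q_F$ is an
increasing bijection of $(0,1)$. The same is then true of $q_G$, so $G\in\Wc$. Thus
$G\in\A$ for either choice of $\M$, and Theorem~\ref{thm:uniform} applies to $G$
with $K=1/\lambda$.
\end{proof}

\end{document}
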